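# Private Submodular Maximization over Arbitrary Down-closed Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differentially private maximization of a nonnegative submodular function over a down-closed polytope. The function need not be monotone or a sum over individuals: we assume only that one individual changes its values by at most one. We give an efficient $(\varepsilon,\delta)$-private algorithm for the multilinear relaxation.Its ratios come arbitrarily close to $1-1/e$ for monotone functions and $1/e$ in general, and its additive error is $\tilde O(k\sqrt s/\varepsilon)$. Here $k$ is the $\ell_1$-radius of the polytope and $s$ is an entropy of its constraints. We prove a lower bound showing that $k\sqrt s/\varepsilon$ is the minimax rate, up to logarithms, at every constant ratio.

The entropy is logarithmic for matroid intersections, matchings and packing programs. For these constraints, rounding gives feasible sets with the nearly optimal error $\tilde O(k/\varepsilon)$. Earlier efficient algorithms for such objectives treated particular constraints and had error of order at least $k^{3/2}/\varepsilon$.

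## 1 Introduction

We consider the problem of maximizing a submodular function that depends on sensitive data, under a public constraint, so that the solution is differentially private. It arises in feature selection, data summarization and resource allocation, and has been studied for cardinality, matroid, extendible-system and knapsack constraints [8, 9, 15, 17, 21, 24, 27].

Without privacy, many constraints are treated by one method: maximize the multilinear extension over a down-closed polytope, then round [7, 11, 13]. Our aim is to determine what privacy costs at this level of generality.

Let $f:2^{[n]}\to\mathbb R_+$ be the objective and $P\subseteq[0,1]^n$ the polytope. Algorithm 1 performs $Q$ stages of continuous greedy ascent on a smoothed version $F$ of $f$. Releasing all of $\nabla F$ would require too much noise. So each stage finds its direction through $T$ rounds of sampling and pricing.

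An element is sampled at a rate that grows each time its marginal value exceeds its price (Lines 1–2). Only sampled coordinates of the gradient are released (Line 3). A linear program on these coordinates gives a feasible direction, and its dual gives prices for all elements (Line 4). The sampled elements also perturb the point at which the next gradient is computed (Line 5), which is what keeps the next sample private.

> **Algorithm 1** Private Continuous Greedy by Sampling and Pricing
>
> **Requires** A scale $\beta\in(0,1]$. The quantities $F,H,M$ are defined in Section 2, and $\chi$ and the parameters in (4).
>
> **Initialization** Set $\hat M=M+\mathrm{Laplace}(4/\varepsilon)$, $\ \tau=\tau_0+\gamma\hat M_+/k$, $\ \sigma=\gamma\tau/\sqrt{8L}$, $\ x=0$.
>
> **Repeat** $Q$ times: set $z^1=x$, $m^1=H(x)$, and **for** $t=1,\dots,T$
>
> 1. Let $\nu^t_i=\min\big\{\bar\nu,\ n^{-1}\exp\big(\theta\sum_{u<t}\chi(m_i^t,\pi_i^u)\big)\big\}$ for $i\in[n]$.
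> 2. Draw independent Poisson processes $(N_i^t(r))_{0\le r\le2}$ with rates $\nu_i^t$.
> 3. Draw $\xi^t\sim\mathcal N(0,\sigma^2I_n)$. Let $w_i^t=\partial_iF(z^t+pN^t(1))+\xi_i^t$ if $N_i^t(1)\ge1$, and $w_i^t=0$ otherwise.
> 4. Let $y^t$ maximize $\langle w^t,y\rangle$ over $\{y\in P:\ y\le N^t(1)/K\}$. Let $\lambda^t$ be optimal multipliers of the constraints (1), and $\pi^t=\sum_j\lambda_j^ta_j$.
> 5. Let $m^{t+1}=\int_1^2H(z^t+pN^t(r))\,dr$ and $z^{t+1}=z^t+pN^t(2)$.
>
> After round $T$, update $x\leftarrow x+\frac{\beta}{QT}\sum_{t=1}^Ty^t$.
>
> **Return** $\hat x=(1-e^{-x_i})_{i\in[n]}$.

The outer loop is a form of the measured continuous greedy method [13]. Sampling a linear program and reweighting what its solution violates goes back to Clarkson [12], and was developed for matchings and matroid intersection in [2, 23].

We answer two questions.

(a) What additive error can an efficient private algorithm achieve over a general polytope, when the objective is only known to have bounded sensitivity?

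(b) What is the smallest error that any private algorithm can achieve?

**Contributions.**

**i)** For every down-closed polytope containing the unit vectors, we obtain ratios $1-1/e-\gamma$ (monotone) and $1/e-\gamma$ (general) with error $\tilde O(k\sqrt s/\varepsilon)$. The algorithm needs only value queries and a separation oracle.

**ii)** We prove a lower bound of order $k\sqrt{s/\log n}/\varepsilon$. It holds at every constant ratio, for coverage functions, and without computational restrictions. This determines the minimax rate in $(k,s,\varepsilon)$ up to logarithms.

**iii)** We derive algorithms returning feasible sets with error $\tilde O(k/\varepsilon)$, for monotone and non-monotone objectives, under matroid intersection, matching and packing constraints. For approximate privacy, this also answers the question of Ghazi et al. [15] of whether the known bounds for bounded sensitivity can be improved.

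**Notation.** Vector inequalities and positive parts are coordinatewise. We write $e_i$ for the unit vectors, $x(A)=\sum_{i\in A}x_i$, and $f(i\mid A)=f(A\cup\{i\})-f(A)$. The letter $C$ denotes absolute constants. For fixed $\gamma$, $\tilde O$ hides powers of $\log(ns/\delta)$. Arithmetic and sampling are over the reals.

**Organization.** Section 2 gives the assumptions and the properties of the smoothed gradient. Section 3 contains the upper bound, Section 4 its consequences for feasible sets, and Section 5 the lower bound. Section 6 compares the results with earlier work. Complete proofs are in the appendices.

## 2 Preliminaries

Let $R(x)$ contain each $i\in[n]$ independently with probability $x_i$. The multilinear extension of $f$ is $\bar f(x)=\mathbb Ef(R(x))$. Our benchmark is
$$\mathrm{OPT}=\max_{x\in P}\bar f(x),$$
which is at least $f(S)$ whenever $\mathbf 1_S\in P$.

**Assumption 2.1.** The input is a nonnegative submodular function, given by a value oracle. Two inputs are *neighbors* if $\max_{S\subseteq[n]}|f(S)-f'(S)|\le1$.

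An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\mathbb P(\mathcal A(f)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(f')\in E)+\delta$ for all neighbors and events $E$. This gives the usual guarantee for any map from datasets to objectives with sensitivity one. The difference $f-f'$ is an arbitrary bounded function. In the narrower *decomposable* model, $f$ is a sum of $[0,1]$-valued submodular functions, one per individual.

**Assumption 2.2.** The polytope has a finite description
$$P=\{x\ge0:\ \langle a_j,x\rangle\le b_j\ \text{for all }j\}\subseteq[0,1]^n,\qquad a_j\in[0,1]^n,\quad b_j\ge1.\tag{1}$$
We are given $k\in[1,n]$ and $s\ge1$ such that
$$\max_{x\in P}\|x\|_1\le k,\qquad \sum_je^{-sb_j}\le1.\tag{2}$$

Every down-closed polytope in $[0,1]^n$ that contains the unit vectors has the form (1). We call $s$ the *constraint entropy*. It discounts constraints of large capacity, as in Karger's analysis of cut sampling [18], and can be small even with exponentially many constraints. For $n\ge2$ we have the following examples.

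- For $m\ge1$ packing constraints together with $x\le\mathbf 1$, we can take $s=\log(m+n)$.
- A loopless matroid has at most $n^b$ flats of rank $b$, so we can take $s=\log(2n)$.
- Edmonds' description of the matching polytope of a graph with $n$ edges has at most $2(2n)^{3b}$ constraints of capacity $b$, so $s=O(\log n)$.
- Intersecting $q$ polytopes adds at most $\log q$ to the largest of their entropies.

For $z\in\mathbb R_+^n$, let $R_z$ be the support of a vector of independent $\mathrm{Poisson}(z_i)$ variables. Define
$$F(z)=\mathbb Ef(R_z)=\bar f(1-e^{-z}),\qquad H(z)=(\nabla F(z))_+,\qquad M=\max_{|S|\le1}f(S).$$
Then $M\le\mathrm{OPT}$, $0\le f\le nM$, and
$$\partial_iF(z)=\mathbb Ef(i\mid R_z)=e^{-z_i}\,\mathbb Ef(i\mid R_z\setminus\{i\}).\tag{3}$$
Set $\rho(z)=1$ if $f$ is monotone, and $\rho(z)=e^{-\|z\|_\infty}$ otherwise. The first lemma collects standard facts.

**Lemma 2.3.** *(i) If $z\le z'$, then $\partial_iF(z)\ge e^{z_i'-z_i}\partial_iF(z')$. In particular, $H$ is nonincreasing and $H_i\le M$.*

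*(ii) If $x^*$ maximizes $\bar f$ on $P$, then $\langle H(z),x^*\rangle\ge\rho(z)\,\mathrm{OPT}-F(z)$.*

The next two lemmas concern any $g:2^{[n]}\to[-1,1]$ and its smoothing $G(z)=\mathbb Eg(R_z)$. We apply them to $g=f-f'$.

**Lemma 2.4.** *For every $z\ge0$, $\ \sum_iz_i(\partial_iG(z))^2\le1$.*

The proof writes the smoothed gradient as a correlation with a centered random perturbation. This device comes from derivative-free optimization [22], where it also permits measurement errors with almost no structure [1].

Lemma 2.4 controls the coordinates that have been sampled, but says nothing when $z_i=0$. The next lemma controls all coordinates, weighted by their sampling rates.

**Lemma 2.5.** *Let $z\ge0$, $0<p\le1/2$ and $L\ge1$. Let $N(r)$ consist of independent Poisson processes with rates $\nu_i$, where $\|\nu\|_1\le e^L$. With probability at least $1-\delta'$,*
$$\int_0^1\sum_i\nu_i\big(\partial_iG(z+pN(r))\big)^2\,dr\le\frac{10L}p\log\frac2{\delta'}.$$

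The trivial bound is $4\|\nu\|_1$. The lemma replaces the expected sample size by its logarithm.

## 3 Upper bound

Throughout, $\varepsilon\in(0,1]$, $\delta\in(0,1/2)$ and $\gamma\in(0,1/20]$. With $C_*$ a large absolute constant, we set
$$\begin{gathered}
L=10\log\frac{ns}\gamma,\quad \theta=\frac\gamma{16},\quad T=\Big\lceil\frac{16L}{\gamma^2}\Big\rceil,\quad Q=\Big\lceil\frac{4T}{\gamma^2}\Big\rceil,\quad K=\frac{8sL^2}\gamma,\quad p=\frac1{QTK},\quad\bar\nu=\frac{KT}\gamma,\\
\tau_0=\frac{C_*\sqrt s\,L^5\log(2/\delta)}{\gamma^8\varepsilon},\qquad \chi(m,\pi)=\min\Big\{1,\frac{((1-3\gamma)m-\pi-\tau)_+}\tau\Big\}.
\end{gathered}\tag{4}$$
Let $\alpha_\beta=1-e^{-\beta}$ for monotone $f$, and $\alpha_\beta=\beta e^{-\beta}$ otherwise.

**Theorem 3.1** (Upper bound). *Let Assumptions 2.1 and 2.2 hold. Run Algorithm 1 with the expectations in Lines 3 and 5 replaced by Monte Carlo averages, as in Appendix B. The algorithm is $(\varepsilon,\delta)$-private and returns $\hat x\in\beta P$ with*
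$$\mathbb E\bar f(\hat x)\ge(\alpha_\beta-15\gamma)\,\mathrm{OPT}-4k\tau_0,\qquad k\tau_0=O\Big(\frac{k\sqrt s}\varepsilon\cdot\frac{\log^5(ns/\gamma)\log(2/\delta)}{\gamma^8}\Big).$$
*It solves $O(L^2/\gamma^6)$ linear programs. The number of value queries and the expected remaining work are polynomial in $n,s,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$.*

**Proof sketch.** By submodularity, a sampling rate at most doubles from one round to the next. Lemma 2.5, applied to one round, therefore bounds the privacy cost of the whole next sample. Lemma 2.4 does the same for Line 3. There are polylogarithmically many rounds and $1/p=\tilde O(s)$, so a noise level $\tau=\tilde O(\sqrt s/\varepsilon)$ suffices.

For accuracy, condition (2) implies that prices fitted on the sample generalize to unsampled elements. The potential $\langle\nu^t,m^t\rangle$ then grows only additively. On the other hand, the rate of a repeatedly underpriced element grows geometrically. The average price thus nearly dominates the final gradient, and duality shows that the average direction is nearly optimal. ∎

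Given a separation oracle that returns violated constraints from (1), the ellipsoid method finds the primal and dual solutions in Line 4 in polynomial time [16]. Such an oracle exists in all the examples of Section 2.

## 4 Rounding to a feasible set

Call $S$ feasible if $\mathbf 1_S\in P$. A *monotone $(\beta,c)$-balanced contention resolution scheme* [11] takes $x\in\beta P$ and $A\subseteq\operatorname{supp}x$, and returns a random feasible set $I_x(A)\subseteq A$. It satisfies
$$\mathbb P\big(i\in I_x(R(x))\mid i\in R(x)\big)\ge c,$$
and $\mathbb P(i\in I_x(A))$ is nonincreasing over sets $A\ni i$.

For non-monotone objectives, such schemes are usually followed by a pruning step that reads $f$. We avoid this step by equalizing the acceptance probabilities.

**Corollary 4.1.** *Suppose that $P$ has a polynomial-time scheme of this kind. Algorithm 1 followed by polynomial-time rounding is $(\varepsilon,\delta)$-private and returns a feasible set $\hat S$ with*
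$$\mathbb Ef(\hat S)\ge(c\,\alpha_\beta-16\gamma)\,\mathrm{OPT}-4k\tau_0.$$

The table lists ratios up to $O(\gamma)$. In every row the error is $\tilde O(k/\varepsilon)$, for $q$ and $m$ polynomial in $n$.

| Constraint | Monotone | Non-monotone |
|---|---|---|
| Intersection of $q$ matroids | $\frac2{e(q+2)}$ | $\frac2{e(q+2)}$ |
| Matchings in a general graph | $0.43(1-1/e)$ | $0.43/e$ |
| $m$ packing constraints with $b_j\ge C\gamma^{-2}\log(m/\gamma)$ | $1-1/e$ | $1/e$ |
| One matroid | $1-1/e$ | $1/e$ |

- The first row uses the scheme of [11], whose balance is arbitrarily close to $((1-e^{-\beta})/\beta)^q\ge e^{-q\beta/2}$, with $\beta=2/(q+2)$.
- The second uses the monotone $(1,0.43)$-balanced scheme of [3].
- In the third, we return $A$ if it is feasible and $\emptyset$ otherwise. By Chernoff's bound this is $(1-\gamma,1-\gamma)$-balanced.
- The last uses swap rounding [10] in place of the corollary. It does not read $f$ and gives $\mathbb Ef(\hat S)\ge\bar f(\hat x)$.

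These errors are optimal up to logarithms. Already for a cardinality constraint, ratio $\alpha$ forces error $\Omega(\alpha k\log(\varepsilon/\delta)/\varepsilon)$ when $n\ge k(e^\varepsilon-1)/\delta$ and $\alpha\ge4\delta/(e^\varepsilon-1)$ [8].

## 5 Lower bound

We now show that the factor $\sqrt s$ in Theorem 3.1 is necessary.

**Theorem 5.1** (Lower bound). *For every $\alpha\in(0,1]$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $k,d\ge C_\alpha$ be integers, $n=kd$, and $\delta\le\varepsilon/\sqrt d$. There is a polytope $P$ satisfying Assumption 2.2 with this $k$ and $s=d\log n$ such that, for every $(\varepsilon,\delta)$-private algorithm with output $\hat x\in P$, some coverage function satisfies*
$$\mathbb E\bar f(\hat x)\le\alpha\,\mathrm{OPT}-c_\alpha\frac k\varepsilon\sqrt{\frac s{\log n}}.$$

The polytope forces a good solution to spread over order $d$ valuable elements in each of $k$ blocks. We show that finding them is costly by the fingerprinting method [6], with the beta prior of Steinke and Ullman [26]. The hard objectives are decomposable, so the decomposable and general models have the same minimax rate up to logarithms.

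## 6 Discussion and related work

Earlier work falls into two settings.

For decomposable objectives, Gupta et al. [17] obtained error $\tilde O(k/\varepsilon)$ under a cardinality constraint. Chaturvedi, Nguyen and Zakynthinou [9] extended this to one matroid, with ratios close to $1-1/e$ and $1/e$. Ghazi et al. [15] obtained pure privacy in the monotone case. These analyses use the fact that one individual's marginal gains have bounded total size along any run. That fails under Assumption 2.1.

For bounded sensitivity, Mitrovic et al. [21] obtained error $\tilde O(k^{3/2}/\varepsilon)$. Their monotone ratios are $1-1/e$ for a cardinality constraint, $1/2$ for a matroid and $1/(q+1)$ for a $q$-extendible system. Their non-monotone ratio is $(1-1/e)/e$, for a cardinality constraint. Rafiey and Yoshida [24] reached $1-1/e$ for matroids with a larger error. Zadicario and Milo [27] recently treated a knapsack constraint. Their error exceeds the lower bound by $\tilde O(\sqrt k)$, which they note is the best known dependence in polynomial time even for a cardinality constraint. Section 4 removes this polynomial gap for the constraints listed there. We know of no earlier minimax result for general polytopes.

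Without computational limits, the exponential mechanism [20] selects a feasible *set* with error $O(k\log n/\varepsilon)$ relative to the best feasible set. The contribution of Section 4 is therefore efficiency. Theorem 5.1 concerns the fractional problem, and is a worst case over polytopes with given $k$ and $s$.

Several questions remain open.

- Our powers of $L$ and $1/\gamma$ are large, so the improvement over $k^{3/2}$ is asymptotic.
- Our ratios are those of measured continuous greedy followed by rounding. Better ones are known without privacy for non-monotone functions [4], and the greedy ratio $1/(q+1)$ is better for monotone functions over $q$ matroids.
- Lemma 2.5 holds only with high probability, so the analysis does not cover $\delta=0$.

## Broader impact

This work is theoretical. It enlarges the class of selection and allocation problems that can be solved with a formal privacy guarantee. A deployment would also have to address finite precision and timing side channels.

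# Supplementary material

Appendix A proves the lemmas of Section 2 and two further tools. Appendix B proves the main results.

## A Auxiliary results

We use the Poisson identity of Mecke. If $X$ has independent $\mathrm{Poisson}(\nu_i)$ coordinates and $\phi$ is bounded, then
$$\mathbb E[X_i\phi(X)]=\nu_i\,\mathbb E\phi(X+e_i).\tag{5}$$
Formula (3) holds for any set function, and it implies
$$\partial_iG(z+pe_i)=e^{-p}\partial_iG(z),\qquad H_i(z+pe_i)=e^{-p}H_i(z).\tag{6}$$

**Proof of Lemma 2.3.** By submodularity, $\mathbb Ef(i\mid R_z\setminus\{i\})$ is nonincreasing in $z$ and at most $M$. Together with (3), this gives (i).

For (ii), let $R^*=R(x^*)$ be independent of $R_z$. Submodularity gives
$$\langle H(z),x^*\rangle\ge\mathbb E\sum_{i\in R^*}f(i\mid R_z)\ge\mathbb Ef(R_z\cup R^*)-F(z).$$
This settles the monotone case. In general we use [5, Lemma 2.2]: if $\phi$ is nonnegative and submodular, and a random set $B$ contains each element with probability at most $q$, then $\mathbb E\phi(B)\ge(1-q)\phi(\emptyset)$. Apply it to $\phi=f(\cdot\cup R^*)$ with $q=1-e^{-\|z\|_\infty}$. ∎

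**Proof of Lemma 2.4.** Let $X\sim\mathrm{Poisson}(z)$. By (3) and (5),
$$z_i\partial_iG(z)=\mathbb E[g(\operatorname{supp}X)(X_i-z_i)].$$
The variables $(X_i-z_i)/\sqrt{z_i}$ with $z_i>0$ are orthonormal. Bessel's inequality bounds the sum by $\mathbb Eg(\operatorname{supp}X)^2\le1$. ∎

**Proof of Lemma 2.5.** Denote the integrand by $V(r)$, so that $0\le V\le4e^L$. Let $\mathcal F_u$ be the history up to time $u<r$. The increment $X=N(r)-N(u)$ is $\mathrm{Poisson}((r-u)\nu)$ and independent of $\mathcal F_u$. By (5), (6) and Lemma 2.4,
$$(r-u)\,\mathbb E[V(r)\mid\mathcal F_u]=e^{2p}\,\mathbb E\Big[\sum_iX_i\big(\partial_iG(z+pN(r))\big)^2\,\Big|\,\mathcal F_u\Big]\le\frac ep,$$
because $pX\le z+pN(r)$. Hence, for every $u$,
$$\mathbb E\Big[\int_u^1V(r)\,dr\,\Big|\,\mathcal F_u\Big]\le\int_0^1\min\Big\{4e^L,\frac e{pr}\Big\}dr\le4+\frac{eL}p\le A:=\frac{5L}p.$$

We conclude by the argument of Khas'minskii [19]. Let $I=\int_0^1V$. Integrating out the latest time repeatedly gives
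$$\mathbb EI^l=l!\int_{r_1<\dots<r_l}\mathbb E[V(r_1)\cdots V(r_l)]\,dr\le l!\,A^l.$$
Thus $\mathbb Ee^{I/(2A)}\le2$, and Markov's inequality applies. ∎

For multipliers $\lambda\ge0$, write $\pi(\lambda)=\sum_j\lambda_ja_j$ and $b(\lambda)=\sum_j\lambda_jb_j$. The next lemma shows that prices generalize from a sample. Its proof sparsifies $\lambda$ at random, as in margin bounds for voting classifiers [25].

**Lemma A.1.** *Let $M\le k\tau/\gamma$. Fix $m\in[0,M]^n$ and $\nu\ge0$, and let $N\sim\mathrm{Poisson}(\nu)$. For $l\in\{1,3\}$ define*
$$S_l(\lambda)=\{i:\ m_i>\tau,\ \pi_i(\lambda)<(1-l\gamma)m_i\}.$$
*There is a random variable $Y$ with $\mathbb EY\le8M$ such that, simultaneously for all $\lambda\ge0$,*
$$\sum_{i\in S_3(\lambda)}\nu_im_i\le4\sum_{i\in S_1(\lambda)}N_im_i+\frac{8K}\gamma b(\lambda)+Y.$$

**Proof.** Fix a scale $v\in\{\tau,2\tau,4\tau,\dots\}$ with $v<M$. Let $I_v=\{i:v<m_i\le2v\}$ and $u=\gamma^2v/(4L)$. For a vector $Z$ of nonnegative integers indexed by the constraints, put
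$$A_Z=\{i\in I_v:\ u\,\pi_i(Z)<(1-2\gamma)m_i\}.$$
We claim that for each $\lambda$ there is $Z$ with
$$S_3(\lambda)\cap I_v\subseteq A_Z\subseteq S_1(\lambda)\cap I_v,\qquad b(Z)\le2b(\lambda)/u.\tag{7}$$

Draw $Z_j\sim\mathrm{Poisson}(\lambda_j/u)$ independently. Since $a_j\in[0,1]^n$, for $|\omega|\le1$ we have
$$\mathbb Ee^{\omega\pi_i(Z)}\le\exp\big((\omega+\omega^2)\pi_i(\lambda)/u\big).$$
Use Chernoff's bound with $\omega=\gamma/2$ for $i\in S_3(\lambda)$, and with $\omega=-\gamma/2$ for $i\notin S_1(\lambda)$. A given $i\in I_v$ then violates the inclusions with probability at most $\exp(-\gamma^2m_i/(4u))\le e^{-L}\le1/(4n)$. By Markov's inequality, the bound on $b(Z)$ fails with probability at most $1/2$. This proves (7).

For each fixed set $A$ we have $\mathbb Ee^{\nu(A)/2-N(A)}\le1$. Define
$$Y_v=\sup_Z\{\nu(A_Z)/2-N(A_Z)-2s\,b(Z)\}.$$
By (2) and $sb_j\ge1$,
$$\mathbb Ee^{Y_v}\le\sum_Ze^{-2sb(Z)}=\prod_j(1-e^{-2sb_j})^{-1}\le(1-e^{-1})^{-1}.$$
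Hence $\mathbb EY_v\le1$. From (7),
$$\nu(S_3(\lambda)\cap I_v)\le2N(S_1(\lambda)\cap I_v)+8s\,b(\lambda)/u+2Y_v.$$
Multiplying by $2v$ gives
$$\sum_{S_3(\lambda)\cap I_v}\nu_im_i\le4\sum_{S_1(\lambda)\cap I_v}N_im_i+\frac{64sL}{\gamma^2}b(\lambda)+4vY_v.$$
There are at most $1+\log_2(k/\gamma)\le L$ scales, and their sum is at most $2M$. Sum over them and take $Y=4\sum_vvY_v$. ∎

The last tool is a version of Rényi composition with adaptively chosen costs, cf. [14].

**Lemma A.2.** *Let $\varepsilon'\in(0,1]$, $\delta'\in(0,1/2]$ and $\kappa=2\log(1/\delta')/\varepsilon'$. Let $\mathbb P,\mathbb P'$ be laws of a finite sequence of observations. Suppose that, given the past, each observation is of one of the following types and receives the stated charge.*

- *It has the same law under both. The charge is $0$.*
- *It is Gaussian with covariance $\sigma^2I$ and means differing by $\Delta$. The charge is $\|\Delta\|_2^2/\sigma^2$.*
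- *It consists of independent Poisson processes on $[0,2]$, with rates $\nu_i$ under $\mathbb P$ and $\nu_ie^{-d_i}$ under $\mathbb P'$. The charge is $4\sum_i\nu_id_i^2$ if $\|d\|_\infty\le1/\kappa$, and $\infty$ otherwise.*

*If the total charge $\Gamma$ satisfies $\mathbb P(\Gamma>\varepsilon'/(2\kappa))\le\delta'$, then $\mathbb P(E)\le e^{\varepsilon'}\mathbb P'(E)+2\delta'$ for every event $E$.*

**Proof.** Let $\ell$ be the conditional log-likelihood ratio of one observation. In the Gaussian case,
$$\log\mathbb Ee^{\kappa\ell}=\kappa(\kappa+1)\|\Delta\|_2^2/(2\sigma^2).$$
In the Poisson case with finite charge,
$$\log\mathbb Ee^{\kappa\ell}=2\sum_i\nu_i\big(e^{\kappa d_i}-1+\kappa(e^{-d_i}-1)\big)\le2(\kappa^2+\kappa)\sum_i\nu_id_i^2.$$
Since $\kappa\ge1$, each is at most $\kappa^2$ times the charge. The total log-likelihood ratio $\mathcal L$ therefore satisfies $\mathbb Ee^{\kappa\mathcal L-\kappa^2\Gamma}\le1$. It follows that
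$$\mathbb P(\mathcal L>\varepsilon')\le\delta'+e^{-\kappa\varepsilon'/2}=2\delta',$$
which gives the claim. ∎

## B Proofs

### Proof of Theorem 3.1

Let $J=QT$ be the total number of rounds. The choices (4) give
$$4\max(n,T)\le n\bar\nu\le e^L,\quad L\le\theta\gamma T\le2L,\quad pT\le\tfrac14,\quad4pT\bar\nu\le\gamma,\quad J\le CL^2/\gamma^6.\tag{8}$$
The final $x$ lies in $\beta P$, and so does $\hat x\le x$. Steps 1–4 assume exact expectations. Step 5 removes this assumption.

Write $\mu^t=\nabla F(z^t+pN^t(1))$, and define $\nu^{T+1}$ by Line 1 as well. Since $H$ is nonincreasing and $\chi$ is nondecreasing in its first argument,
$$m^{t+1}\le(\mu^t)_+\le H(z^t)\le m^t,\qquad\nu_i^{t+1}\le\nu_i^t\,e^{\theta\chi(m_i^t,\pi_i^t)}\le2\nu_i^t.\tag{9}$$

**Step 1: privacy.** Fix $\tau\ge\tau_0$ and neighbors $f,f'$, and let $g=f-f'$. We show that the transcript of all $(N^t,w^t)$ is private. It determines $x,z^t,y^t,\pi^t$, once a rule for choosing solutions in Line 4 is fixed. We apply Lemma A.2 with $\varepsilon'=\varepsilon/4$ and $\delta'=\delta/16$.

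In Line 3, the point $z^t+pN^t(1)$ is at least $p$ on every released coordinate. By Lemma 2.4 the charge is at most $1/(p\sigma^2)$.

In Line 2, the charge is zero for $t=1$. In later rounds, $\log\nu_i^{t+1}$ is an $\eta$-Lipschitz function of $m_i^{t+1}$, where $\eta=\theta T/\tau\le2L/(\gamma\tau)$. Thus the log-ratios of the rates under $f$ and $f'$ satisfy
$$|d_i|\le\eta\int_1^2|\partial_iG(z^t+pN^t(r))|\,dr\le2\eta\le1/\kappa.$$
By (9) and Jensen's inequality, the charge is at most
$$8\eta^2\int_1^2\sum_i\nu_i^t\big(\partial_iG(z^t+pN^t(r))\big)^2dr.$$

Condition on the earlier rounds and on $N^t$ up to time $1$, and apply Lemma 2.5. By a union bound, with probability at least $1-\delta'$,
$$\Gamma\le J\Big(\frac{80\eta^2L}p\log\frac{2J}{\delta'}+\frac{8L}{p\gamma^2\tau^2}\Big)\le\frac{CJ^2KL^4\log(2/\delta)}{\gamma^2\tau^2}\le\frac{CsL^{10}\log(2/\delta)}{\gamma^{15}\tau_0^2}.$$
For large $C_*$ this is at most $\varepsilon'/(2\kappa)$. The transcript is therefore $(\varepsilon/4,\delta/8)$-private. Since $M$ has sensitivity one, the exact algorithm, including $\hat M$, is $(\varepsilon/2,\delta/8)$-private.

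**Step 2: the potential grows additively.** Let $\mathcal E=\{M\le k\tau/\gamma\}$. It contains $\{\hat M\ge M-\tau_0\}$, so $\mathbb P(\mathcal E^c)\le\gamma\delta/64$. Fix a value of $\tau$ for which $\mathcal E$ holds, and condition on the start $x$ of a stage.

Let $\Lambda_t=\langle w^t,y^t\rangle\ge0$. Linear programming duality gives
$$\Lambda_t=b(\lambda^t)+\frac1K\sum_iN_i^t(1)(w_i^t-\pi_i^t)_+.\tag{10}$$
Put $\Lambda=T^{-1}\sum_t\mathbb E\Lambda_t$ and $W_t=\langle\nu^t,m^t\rangle$. We claim that
$$\mathbb EW_t\le2KT(\Lambda+M),\qquad t\le T+1.\tag{11}$$

Condition on the start of round $t$, drop the superscript $t$, and write $N=N^t(1)$. If $\chi(m_i,\pi_i)>0$, then $i\in S_3(\lambda)$. By (9), the bound $e^\theta\le1+\gamma/8$, and Lemma A.1,
$$W_{t+1}\le\langle\nu,\mu_+\rangle+\frac\gamma8\sum_{S_3(\lambda)}\nu_im_i\le\langle\nu,\mu_+\rangle+\frac\gamma2\sum_{S_1(\lambda)}N_im_i+Kb(\lambda)+\frac\gamma8Y.$$
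Take $i\in S_1(\lambda)$ with $N_i\ge1$ and $\xi_i\ge-\gamma\tau/2$. Since $\pi_i\ge0$ and $m_i>\tau$,
$$\gamma m_i<m_i-\pi_i\le\big(m_i-(\mu_i)_+\big)+(w_i-\pi_i)_++\gamma m_i/2.$$
Substituting this bound and using (10),
$$W_{t+1}\le\langle\nu,\mu_+\rangle+\langle N,m-\mu_+\rangle+K\Lambda_t+\sum_iN_im_i\mathbf 1\{\xi_i<-\gamma\tau/2\}+\frac\gamma8Y.$$

We have $\mathbb E\langle N,m\rangle=W_t$ and $\mathbb P(\xi_i<-\gamma\tau/2)\le e^{-L}$. By (5) and (6), $\mathbb E\langle N,\mu_+\rangle=e^{-p}\,\mathbb E\langle\nu,\mu_+\rangle$. As $\langle\nu,\mu_+\rangle\le W_t$, we obtain
$$\mathbb EW_{t+1}\le(1+p+e^{-L})W_t+K\,\mathbb E\Lambda_t+M.$$
Now $W_1\le M$, and $(1+p+e^{-L})^T\le2$ by (8). Iterating proves (11).

**Step 3: comparison with the optimum.** We first bound the effect of the perturbations. Let $\Xi=p\sum_t\langle m^t,N^t(2)\rangle$. Since $\nabla F\le H$, (9) gives
$$F(z^T+pN^T(r))\le F(x)+\Xi,\qquad r\le2.$$
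By (11) and (8),
$$\mathbb E\Xi=2p\sum_{t\le T}\mathbb EW_t\le\gamma(\Lambda+M).$$
Next let $D=\|z^{T+1}-x\|_\infty=p\max_i\sum_tN_i^t(2)$. All rates are at most $\bar\nu$, so $\mathbb Ee^{D/p}\le ne^{2(e-1)T\bar\nu}\le e^{4T\bar\nu}$. By Jensen's inequality and (8),
$$\mathbb Ee^D\le e^\gamma,\qquad\mathbb ED\le\gamma.\tag{12}$$

Write $m=m^{T+1}$ and $B=\rho(x)\,\mathrm{OPT}-F(x)$. Apply Lemma 2.3(ii) at $z^T+pN^T(r)$, where $\rho\ge\rho(x)-D$, and average over $r\in[1,2]$. This gives
$$\mathbb E\langle m,x^*\rangle\ge B-\gamma\,\mathrm{OPT}-\gamma(\Lambda+M).\tag{13}$$

For an upper bound, let $U_i=\sum_{t\le T}\chi(m_i,\pi_i^t)$.

- If $U_i\ge\gamma T$, then $\nu_i^{T+1}=\bar\nu$ by (8). The sum of $m_i$ over these $i$ is at most $W_{T+1}/\bar\nu$.
- If $U_i<\gamma T$, then $(1-3\gamma)m_i<\pi_i^t+2\tau$ in at least $(1-\gamma)T$ rounds. Hence $(1-4\gamma)m_i\le T^{-1}\sum_t\pi_i^t+2\tau$.

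Since $x^*\in P$, we have $\langle\pi^t,x^*\rangle\le b(\lambda^t)\le\Lambda_t$. Together with (11), this yields
$$(1-4\gamma)\,\mathbb E\langle m,x^*\rangle\le\Lambda+2k\tau+2\gamma(\Lambda+M).\tag{14}$$
If $\Lambda\le\mathrm{OPT}$, then (13), (14) and $M,B\le\mathrm{OPT}$ imply
$$\Lambda\ge B-11\gamma\,\mathrm{OPT}-2k\tau.\tag{15}$$
If $\Lambda>\mathrm{OPT}$, then (15) is immediate.

**Step 4: progress.** Let $h=\beta/Q$, and add the vectors $(h/T)y^t$ to $x$ one after another. Because $(h/T)y^t\le pN^t(1)$, every point $z'$ on the $t$-th segment satisfies $x\le z'\le z^t+pN^t(1)$.

Suppose $y_i^t>0$. Then $w_i^t\ge0$, by optimality and down-closedness. There are two cases.

- If $\mu_i^t\ge0$, Lemma 2.3(i) gives $\partial_iF(z')\ge\mu_i^t=w_i^t-\xi_i^t$.
- If $\mu_i^t<0$, then $|\mu_i^t|$ and $w_i^t$ are both at most $\xi_i^t$. The same lemma gives $\partial_iF(z')\ge-e^{D_t}\xi_i^t$, where $D_t=\|z^t+pN^t(1)-x\|_\infty\le D$.

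In both cases,
$$\partial_iF(z')\ge w_i^t-(1+e^{D_t})\|\xi^t\|_\infty.$$
The noise $\xi^t$ is independent of $D_t$, and $\mathbb E\|\xi^t\|_\infty\le\sigma\sqrt{2L}=\gamma\tau/2$. Integrating along the segments and using (12) and (15),
$$\mathbb EF(x_{\rm new})-F(x)\ge h(\Lambda-k\tau)\ge h\big(\rho(x)\,\mathrm{OPT}-F(x)-E_0\big),\qquad E_0=11\gamma\,\mathrm{OPT}+3k\tau.$$

After $l$ stages, $\|x\|_\infty\le lh$. Let $\rho_l=1$ in the monotone case and $\rho_l=e^{-lh}$ otherwise. Since $F(0)\ge0$, unrolling the recursion gives
$$\mathbb E[\bar f(\hat x)\mid\tau]\ge\mathrm{OPT}\sum_{l<Q}h(1-h)^{Q-1-l}\rho_l-E_0.$$
In the monotone case the sum equals $1-(1-h)^Q\ge1-e^{-\beta}$. Otherwise it is at least $\beta(1-h)^{Q-1}\ge\beta e^{-\beta}$, because $Qh\le1$.

Finally, $k\,\mathbb E\tau\le k\tau_0+\gamma M+4\gamma/\varepsilon$. Averaging over $\hat M$ and accounting for $\mathcal E^c$, the exact algorithm satisfies
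$$\mathbb E\bar f(\hat x)\ge(\alpha_\beta-14.5\gamma)\,\mathrm{OPT}-4k\tau_0.\tag{16}$$

**Step 5: Monte Carlo implementation.** Estimate each derivative by averaging fresh copies of $f(i\mid R_z)$. Estimate the integral in Line 5 by averaging the positive parts of such estimates at fresh uniform points $r\in[1,2]$.

On $\mathcal E$, all summands are bounded by $nk\tau/\gamma$ in absolute value. By Hoeffding's inequality, a number of samples polynomial in $n,J,1/\gamma,1/\zeta$ and $\log(1/\delta)$ makes every estimate accurate to $\zeta\tau$, except with total probability $\gamma\delta/64$.

Compare the implemented and exact algorithms on the same $f$. Include the Monte Carlo samples in both transcripts, with the exact algorithm ignoring them. Under either law, with probability at least $1-\gamma\delta/32$, all log-ratios of rates are at most $\theta T\zeta$ in absolute value, and the finite charges of Lemma A.2 sum to at most
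$$J\big(4e^L(\theta T\zeta)^2+8nL\zeta^2/\gamma^2\big).$$
Since $e^L=(ns/\gamma)^{10}$, an inverse polynomial $\zeta$ meets the hypotheses of that lemma with $\varepsilon'=\gamma\varepsilon/4$ and $\delta'=\gamma\delta/32$.

The two output laws are thus $(\gamma\varepsilon/4,\gamma\delta/16)$-close in both directions. Chaining this comparison for $f$, Step 1, and this comparison for $f'$ gives $(\varepsilon,\delta)$-privacy. As $0\le\bar f(\hat x)\le\mathrm{OPT}$, the bound (16) decreases by at most $\gamma\,\mathrm{OPT}/2$. The expected number of Poisson arrivals is at most $2Jn\bar\nu$, which completes the bound on the work. ∎

### Proof of Corollary 4.1

Fix the output $x=\hat x$. For $i\in\operatorname{supp}x$, let $c_i\ge c$ be the acceptance probability given $i\in R(x)$. By simulating the scheme, compute $\hat c_i$ with $\mathbb E|\hat c_i-c_i|\le\gamma/(kn)$.

Draw a fresh $R=R(x)$. Form $\hat S$ by keeping each $i\in I_x(R)$ independently with probability $c/\max(c,\hat c_i)$. The set is feasible, and the procedure never reads $f$, so privacy is preserved. The new acceptance probabilities $c_i'$ satisfy $|c_i'-c|\le|\hat c_i-c_i|$.

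We follow the correlation argument of [11]. By submodularity,
$$f(\hat S)-f(\emptyset)\ge\sum_i\mathbf 1\{i\in\hat S\}\,f(i\mid R\cap[i-1]).$$
Condition on the estimates and on $i\in R$. Both $\mathbb P(i\in\hat S\mid R)$ and $f(i\mid R\cap[i-1])$ are nonincreasing in $R$. By the Harris–FKG inequality, the $i$-th term has expectation at least $x_ic_i'\Delta_i$, where $\Delta_i=\mathbb Ef(i\mid R\cap[i-1])$.

We have $\sum_ix_i\Delta_i=\bar f(x)-f(\emptyset)$ and $|\Delta_i|\le nM$. Hence $\mathbb Ef(\hat S)\ge c\bar f(x)-\gamma M$, and Theorem 3.1 concludes the proof. ∎

### Proof of Theorem 5.1

Let $a=\alpha/64$ and $\omega=4/(ad)$. Take $C_\alpha$ large enough that $k\ge1/a$, $d\ge16/a$, and
$$n_0:=\Big\lfloor\frac a{3\varepsilon\sqrt\omega}\Big\rfloor\ge1.$$
Split $[n]$ into blocks $V_1,\dots,V_k$ of size $d$, and define
$$P=\{x\ge0:\ x(V_l)\le1\text{ for all }l,\quad x(A)\le1+\omega|A|\text{ for all }A\subseteq[n]\}.$$
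With $s=d\log n$, the sum in (2) is at most $e^{-s}(k+(1+1/n)^n)\le1$. So Assumption 2.2 holds. The second family of constraints says that $\sum_i(x_i-\omega)_+\le1$.

Draw $u_1,\dots,u_n$ independently with density $au^{a-1}$ on $[0,1]$. Their mean is $\bar u=a/(a+1)$. Give each block $n_0$ individuals. Given $u$, individual $j$ holds a set $A_j$ containing each element $i$ of its block independently with probability $u_i$. Let
$$f(S)=\sum_j\mathbf 1\{S\cap A_j\ne\emptyset\}.$$
Replacing one $A_j$ produces a neighbor.

**The optimum is large.** We have $\mathbb P(u_i\ge1/2)=1-2^{-a}\ge a/2$. By Chebyshev's inequality, each block contains at least $ad/4$ such elements with probability at least $1/2$. In each block where this happens, spread unit mass uniformly over them. The resulting vector has coordinates at most $\omega$, so it lies in $P$.

Its random set meets such a block with probability at least $1-1/e$. It then covers a given individual of the block with probability at least $1/2$. Hence
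$$\mathbb E\,\mathrm{OPT}\ge kn_0/8.\tag{17}$$

**A private output has small value.** Let $v_i=\min(\hat x_i,\omega)$. For an individual $j$ of block $l$, put
$$Z_j=\sum_{i\in V_l}v_i\big(\mathbf 1\{i\in A_j\}-u_i\big)\in[-1,1].$$
Define $Z_j'$ in the same way, but with $v$ computed from the input in which $A_j$ is replaced by a conditionally independent copy. Given $u$ and this output, $Z_j'$ has mean zero and variance at most $\omega/4$. So $\mathbb E(Z_j')_+=\mathbb E(-Z_j')_+\le\sqrt\omega/4$.

Privacy gives
$$\mathbb E(Z_j)_+\le e^\varepsilon\,\mathbb E(Z_j')_++\delta,\qquad\mathbb E(-Z_j)_+\ge e^{-\varepsilon}\,\mathbb E(-Z_j')_+-\delta.$$
Therefore $\mathbb EZ_j\le\varepsilon\sqrt\omega+2\delta\le3\varepsilon\sqrt\omega$, and
$$\sum_j\mathbb EZ_j\le ak.\tag{18}$$

The function $\phi_i(u)=\mathbb E[v_i\mid u]$ is a polynomial. Differentiating the Bernoulli likelihood gives
$$u_i(1-u_i)\,\partial_i\phi_i(u)=\mathbb E\Big[v_i\sum_j\big(\mathbf 1\{i\in A_j\}-u_i\big)\,\Big|\,u\Big],$$
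where $j$ ranges over the individuals of the block of $i$. Integration by parts against the prior gives
$$\mathbb E[u_i(1-u_i)\,\partial_i\phi_i]=(a+1)\,\mathbb E[(u_i-\bar u)\phi_i].$$
Summing over $i$ and using (18), we get $\mathbb E\langle u,v\rangle\le\bar uk+ak\le2ak$.

Finally, $\|\hat x-v\|_1\le1$ and each element belongs to at most $n_0$ sets. Thus
$$\bar f(\hat x)\le\sum_j\hat x(A_j)\le\sum_jZ_j+n_0\langle u,v\rangle+n_0,$$
and $\mathbb E\bar f(\hat x)\le4akn_0$. Combining with (17),
$$\mathbb E\big[\alpha\,\mathrm{OPT}-\bar f(\hat x)\big]\ge\frac{\alpha kn_0}{16}\ge\frac{\alpha a^{3/2}}{192}\cdot\frac{k\sqrt d}\varepsilon.$$
Some realization of $f$ attains at least this average, and $d=s/\log n$. ∎
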